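# The Limits of Random Features and the Power of Distribution-Free Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Karchmer and Malach (2025) says that if mini-batch stochastic gradient descent (bSGD) learns a class under every input distribution, then polynomially many random features approximate most of the class. We show that this theorem cannot be proved at full strength, because it is false. We construct a class that two gradient steps learn under every distribution, but that needs exponentially many features, even on average and even under the uniform distribution.

We also give a one-page proof of what remains true. If the model's initial output is small, the full conclusion holds for every target with $O(pc^{-2}\log(1/\epsilon))$ features, where $p$ is the number of parameters and $c$ is the gradient precision. For an arbitrary initialization, features chosen for the input distribution achieve advantage $\Omega(c)$ over random guessing. This is optimal up to logarithmic factors.

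## 1. Introduction

Gradient descent can solve learning problems that no small linear model can. The classical examples rely on a favorable input distribution, so it is natural to ask whether the advantage disappears when the learner must succeed under every distribution.

Karchmer and Malach (2025) state that it does, in an average-case sense. Their argument passes through statistical queries (SQ), discrepancy, communication protocols and boosting.

**This work, in brief.** Our aim was a simpler proof of their theorem. We do not prove it as stated, and we show that no proof exists.

> Distribution-free gradient descent can be exponentially stronger than random features. The stated collapse does hold when training starts from a model with small outputs.

**Where the original argument breaks.** The theorem requires one feature distribution, fixed before the target $f$ and the input distribution $\rho$. Appendix A.3 of their paper samples features according to the successive reweightings produced by AdaBoost. Those reweightings depend on both $f$ and $\rho$. Allowing dependence on $f$ makes the statement trivial, since $f$ itself can serve as a feature. Allowing dependence on $\rho$ alone leaves it false, as our counterexample shows.

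**The results in more detail.** Suppose that $T$ steps of bSGD learn a class under every distribution. The table records what follows for $\mathrm{poly}(Tp/c^2)$ features.

| Initial model | Features chosen | Guarantee |
|---|---|---|
| outputs smaller than $c/2$ in magnitude | before $f$ and $\rho$ | any constant error, for every target |
| arbitrary | after $\rho$, before $f$ | advantage $c/32$, optimal up to $O(\log^2(1/c))$ |
| arbitrary | before $f$ and $\rho$ | the advantage can be exponentially small |

**Techniques and further contributions.** Both positive results come from one observation. Run gradient descent with the labels averaged out. If no gradient along this run correlates with the target, then the run is also a valid run on the true labels, so its final model correlates with the target. We need no SQ simulation, SQ dimension, communication complexity or boosting algorithm.

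The counterexample uses targets that are negative outside a conjunction and random inside it. Two rounds of elimination learn them, while a counting argument rules out linear models. The same class refutes the claimed polynomial bound on average dimension complexity in terms of SQ dimension.

## 2. Related Work

The closest precursor of our positive results is Malach, Kamath, Abbe and Srebro (2021). They show that successful gradient descent gives the tangent kernel a small edge in two situations: when the initial model is zero, and when the kernel is taken at an alternative initialization that depends on the input distribution. Our Lemma 4.1 adapts their idea to clipped, rounded mini-batch gradients. Passing from correlation under every distribution to a margin is a standard minimax argument (Goldmann, Håstad and Razborov, 1992), used for correlational queries by Feldman (2008). Malach et al. also prove separations with the pattern of our table, but their learners need to succeed only on restricted families of input distributions.

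Feldman, Kamath and Srebro (2026) pose the relation between distribution-free learning and dimension complexity as an open problem, and we claim no priority for noticing the gap described above. Patel (2026) gives a quasi-polynomial separation for SQ learning, using a class of DNFs. Barzilai (2026) learns the same class with a natural gradient-based algorithm on a ReLU network. Their lower bounds concern exact representation, so they do not directly contradict a statement about approximating most targets. Our separation is exponential and holds for average-case approximation. Unlike Barzilai's network, our model is built by hand, which the statement we refute permits.

The ingredients of the counterexample are familiar. Counting low-rank sign matrices goes back to Alon, Frankl and Rödl (1985). Ben-David, Eiron and Simon (2002), Alon, Moran and Yehudayoff (2016), and Hatami et al. (2022) apply it to structured families with many free entries. Our set system is a random disperser (Sipser, 1988). Our first round is the elimination algorithm of Valiant (1984), a version of which also appears in Barzilai's analysis. Encoding queries in gradients follows Abbe et al. (2021). What we add is a combination in which almost all labels are free and the class is still learnable under every distribution.

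## 3. Technical Overview and Theorem Statements

As in the original argument, the domain $X$ is finite. Let $\mathcal F$ be a class of functions $f:X\to\{\pm1\}$.

### 3.1 Learning Paradigms

**Mini-batch stochastic gradient descent.** A model is a family $h_w:X\to[-1,1]$, differentiable in $w\in\mathbb R^p$. The clipped gradient of the squared loss is

$$G_w(x,y)=\big[(h_w(x)-y)\nabla_w h_w(x)\big]_1,$$

where $[\cdot]_1$ clips each entry to $[-1,1]$. If a gradient fails to exist we take it to be zero. (Abbe et al. allow an arbitrary update in that case.)

A $\mathrm{bSGD}(T,c,b,p)$ method, with $c\in(0,1]$, draws $w_0$ from a fixed distribution and sets $w_{t+1}=w_t-\gamma g_t$ for $0\le t<T$. Each step receives a fresh batch of $b$ examples $(x,f(x))$ with $x\sim\rho$. A run is *valid* if each $g_t$ lies in $c\mathbb Z^p$ and is within $3c/4$, in every coordinate, of the batch average of $G_{w_t}$.

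The method *learns* $\mathcal F$ if, for every $f\in\mathcal F$ and every $\rho$,

$$\mathbb E\Big[\sup_{\text{valid runs}}\ \tfrac12\,\mathbb E_\rho(h_{w_T}-f)^2\Big]\le\frac1{10}. \tag{1}$$

The outer expectation is over $w_0$ and the batches.

**Linear learning with random features.** For $\phi:X\to\mathbb R^d$, put

$$\mathrm{opt}(\phi;f,\rho)=\min_{v\in\mathbb R^d}\ \Pr_{x\sim\rho}\big[\mathrm{sign}\langle v,\phi(x)\rangle\ne f(x)\big].$$

We take $\mathrm{sign}(0)=1$. All our bounds remain valid if a zero counts as an error.

For a prior $\mu$ on $\mathcal F$, the quantity $\mathrm{adc}_{\epsilon,\delta}(\mu)$ is the least $d$ for which some distribution $\mathcal E$ on maps $\phi:X\to\mathbb R^d$ satisfies

$$\Pr_{f\sim\mu}\big[\forall\rho:\ \mathbb E_{\phi\sim\mathcal E}\,\mathrm{opt}(\phi;f,\rho)\le\epsilon\big]\ge1-\delta. \tag{2}$$

This is Karchmer and Malach's average-case version of the probabilistic dimension complexity of Kamath, Montasser and Srebro (2020).

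**The blind run.** Since $y=\pm1$, there is a unique decomposition

$$G_w(x,y)=a_w(x)+y\,\psi_w(x),\qquad a_w(x),\psi_w(x)\in[-1,1]^p.$$

The *blind run* from $w_0$ under $\rho$ is

$$\bar w_0=w_0,\qquad \bar w_{t+1}=\bar w_t-\gamma\,\mathrm{round}_c\big(\mathbb E_\rho\,a_{\bar w_t}\big),$$

where $\mathrm{round}_c$ rounds each entry to the nearest multiple of $c$, with ties toward zero. It depends on neither the target nor the batches.

Let $M$ be an almost sure upper bound on the number of points that blind runs from a single $w_0$ visit, as $\rho$ ranges over all distributions.

### 3.2 Main Theorem Statements

We first record the statement under examination.

**Claim 3.1 (Karchmer and Malach, 2025, Theorem 3.3; false).** *If a $\mathrm{bSGD}(T,c,b,p)$ method with $bc^2\ge\Omega(\log(Tp/\delta))$ learns $\mathcal F$, then $\mathrm{adc}_{\epsilon,\delta}(\mu)\le\mathrm{poly}(Tp/c^2)$ for every prior $\mu$ and all constants $\epsilon,\delta>0$.*

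Here is what the same hypothesis does imply.

**Theorem 3.2 (Corrected theorem).** *Suppose that a $\mathrm{bSGD}(T,c,b,p)$ method with $bc^2\ge128\ln(20Tp)$ learns $\mathcal F$.*

*(a) For every $\epsilon\in(0,1)$ there is a distribution $\mathcal E$ on feature maps of dimension*

$$d=M(p+1)\big\lceil 800\,c^{-2}\ln(1/\epsilon)\big\rceil$$

*such that $\mathbb E_{\phi\sim\mathcal E}\,\mathrm{opt}(\phi;f,\rho)\le\epsilon$ for every $f\in\mathcal F$ and every $\rho$.*

*(b) One can always take $M\le(4T/c)^p$. If $\max_x|h_{w_0}(x)|<c/2$ almost surely, one can take $M=1$.*

*(c) For every $\rho$ there is a distribution $\mathcal E_\rho$ on feature maps of dimension $Tp+1$ such that $\mathbb E_{\phi\sim\mathcal E_\rho}\,\mathrm{opt}(\phi;f,\rho)\le\frac12-\frac c{32}$ for every $f\in\mathcal F$.*

Parts (a) and (b) give the entire conclusion of Claim 3.1, with $\delta=0$, whenever the initial output is small. This covers networks whose output is initialized to zero. The next theorem shows that some additional assumption is necessary.

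**Theorem 3.3 (Counterexample).** *Let $r\ge10$ and $n\ge16r^2$ be integers. Put $N=2^r$ and $c=1/(100n)$, and let $U$ be uniform on $X=[N]$. There are functions $f_1,\dots,f_N:X\to\{\pm1\}$ and distributions $\rho_1,\dots,\rho_N$ with the following properties.*

*(i) For every $b\ge c^{-2}$, a $\mathrm{bSGD}(2,c,b,2n)$ method learns $\{f_1,\dots,f_N\}$. Its model is smooth and its initialization is deterministic.*

*(ii) For every $d\ge1$ and every $\phi:X\to\mathbb R^d$,*

$$\frac1N\sum_j\mathrm{opt}(\phi;f_j,\rho_j)\ge\frac12-3\sqrt{\frac{dr}N}.$$

*(iii) For every such $\phi$,*

$$\frac1N\sum_j\mathrm{opt}(\phi;f_j,U)\ge\frac12-\frac{2r^2}n-4\sqrt{\frac{dr}N}.$$

**A note on batch size.** Part (i) holds for all sufficiently large batches. It therefore meets the batch condition of Claim 3.1, whatever the hidden constant, and does not exploit overly precise gradients.

### 3.3 Technical Tools

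We use only the following classical facts.

**Concentration.** Let $Y$ be a sum of independent variables lying in intervals of lengths $\lambda_i$. Hoeffding's inequality bounds each of $\Pr[Y\ge\mathbb EY+s]$ and $\Pr[Y\le\mathbb EY-s]$ by $\exp(-2s^2/\sum_i\lambda_i^2)$. The Chernoff bound says that the average of $b$ independent Bernoulli$(\pi)$ variables is at most $\pi/2$ with probability at most $e^{-b\pi/8}$.

**Minimax.** For nonempty convex $K\subseteq[-1,1]^X$,

$$\sup_{z\in K}\min_x z(x)=\min_\rho\sup_{z\in K}\mathbb E_\rho z.$$

**Sign patterns (Warren, 1968).** Given $m\ge k$ real polynomials of degree at most two in $k$ variables, their strict signs form at most $(8em/k)^k$ vectors in $\{\pm1\}^m$.

### 3.4 Separations Between Gradient Descent and Dimension Complexity

**Corollary 3.4.** *Claim 3.1 is false. For each $r\ge10$ there are a class satisfying its hypothesis with $Tp/c^2=O(r^6)$ and a prior $\mu$ such that*

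$$\mathrm{adc}_{\epsilon,\delta}(\mu)\ge\frac{2^r}{1024\,r}\qquad\text{for all }\epsilon,\delta\le\tfrac18.$$

*This holds even if (2) is required only for $\rho=U$.*

*Proof.* Take $n=16r^2$ in Theorem 3.3, so that $Tp/c^2=4\cdot10^4n^3=O(r^6)$. Let $\mu$ be the law of $f_j$ for uniform $j$. If $\mathcal E$ satisfies (2) at $\rho=U$, then averaging (iii) over $\phi$ gives

$$\frac14\ge\epsilon+\delta\ge\mathbb E_{\phi}\mathbb E_j\,\mathrm{opt}(\phi;f_j,U)\ge\frac38-4\sqrt{dr/N}.$$

Hence $d\ge N/(1024r)$. ∎

Inputs have $r$ bits, so allowing a polynomial factor in the input length would not rescue the claim.

**Optimality of Theorem 3.2(c).** Fix $k$, let $n$ be large, and take $r=\lceil(k+3)\log_2n\rceil$. By (iii), any $d\le n^k$ features have average advantage under $U$ at most

$$\frac{2r^2}{n}+\frac4n=O_k\big(c\log^2(1/c)\big).$$

So polynomially many features can improve on $c/32$ by at most a factor $O(\log^2(1/c))$. The dependence on $\rho$ is also necessary: without it, (ii) with $n=16r^2$ makes the advantage exponentially small in $r$.

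## 4. Modular Proof of Theorem 3.2

The proof rests on one lemma. Let $\Psi(w_0,\rho)$ be the list consisting of the $Tp$ coordinates of $\psi_{\bar w_0},\dots,\psi_{\bar w_{T-1}}$ and the final model $h_{\bar w_T}$. These are functions from $X$ to $[-1,1]$ that do not depend on the target.

**Lemma 4.1 (Blind Run lemma).** *Under the hypothesis of Theorem 3.2, every $f\in\mathcal F$ and every $\rho$ satisfy*

$$\mathbb E_{w_0}\max_{\chi\in\Psi(w_0,\rho)}|\mathbb E_\rho f\chi|\ge\frac c{16}.$$

*Proof.* Consider two events.

1. For every $t<T$, the average of $G_{\bar w_t}$ on batch $t$ is within $c/8$, in each coordinate, of its mean $\mathbb E_\rho a_{\bar w_t}+\mathbb E_\rho f\psi_{\bar w_t}$.
2. Every valid run ends with loss below $1/4$.

The blind run is independent of the batches, so by Hoeffding's inequality the first event fails with probability at most $2Tp\,e^{-bc^2/128}\le1/10$. By (1) and Markov's inequality, the second fails with probability at most $4/10$. It suffices to show that when both hold, the maximum is at least $c/8$.

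We may assume that every coordinate of every $\mathbb E_\rho f\psi_{\bar w_t}$, $t<T$, has magnitude at most $c/8$. Then each rounded vector in the blind run is within $c/2+c/8+c/8=3c/4$ of the batch gradient. The blind run is therefore valid, and

$$\tfrac14>\tfrac12\,\mathbb E_\rho(h_{\bar w_T}-f)^2\ge\tfrac12-\mathbb E_\rho fh_{\bar w_T}.$$

So $\mathbb E_\rho fh_{\bar w_T}>1/4\ge c/8$. ∎

*Proof of Theorem 3.2.* **(a)** Fix $f$. Let $\chi_{\rho,w_0}$ be the member of $\pm\Psi(w_0,\rho)$ most correlated with $f$ under $\rho$. Apply minimax to the convex hull of the functions $f\cdot\mathbb E_{w_0}\chi_{\rho,w_0}$, as $\rho$ varies. By Lemma 4.1 the value is at least $c/16$. Hence some finite convex combination $q_{w_0}=\sum_k\lambda_k\chi_{\rho_k,w_0}$ satisfies

$$\mathbb E_{w_0}\big[f(x)\,q_{w_0}(x)\big]\ge c/20\qquad\text{for every }x.$$

Let $R$ be the finite set of all distributions $\rho_k$ used as $f$ ranges over $\mathcal F$.

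To sample $\phi$, draw $m=\lceil800c^{-2}\ln(1/\epsilon)\rceil$ independent initializations $w_0^1,\dots,w_0^m$. For each point $w$ visited by their blind runs under distributions in $R$, include $h_w$ and the $p$ coordinates of $\psi_w$. This gives at most $mM(p+1)$ features, which we pad with zeros. The construction is the same for all $f$ and $\rho$.

For each $f$, the function $\sum_i q_{w_0^i}$ is a linear combination of these features. By Hoeffding's inequality, every $x$ satisfies

$$\Pr\Big[f(x)\sum_i q_{w_0^i}(x)\le0\Big]\le e^{-mc^2/800}\le\epsilon.$$

Averaging over $x\sim\rho$ proves (a).

**(b)** Each coordinate of $(\bar w_t-w_0)/(\gamma c)$ is an integer of magnitude at most $T(1/c+1/2)$. This leaves at most $4T/c$ values per coordinate.

For the second assertion, fix $x$ and a coordinate $i$, and write $h=h_{w_0}(x)$ and $s=\partial_ih_{w_0}(x)$. That coordinate of $a_{w_0}(x)$ is

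$$a=\tfrac12\big([(1+h)s]_1-[(1-h)s]_1\big).$$

We claim that $|a|\le|h|$. The expression is odd in $h$ and in $s$, so assume $h,s\ge0$. Clipping is concave on $[0,\infty)$, so $[(1-h)s]_1\ge\frac{1-h}{1+h}[(1+h)s]_1$. This gives $0\le a\le h$.

Thus every coordinate of $\mathbb E_\rho a_{w_0}$ has magnitude below $c/2$ and rounds to zero. No blind run leaves $w_0$.

**(c)** Draw $w_0$ and an independent uniform $\theta\in[-1,1]$. Use the features $\mathrm{sign}(\chi-\theta)$ for $\chi\in\Psi(w_0,\rho)$. Since $\mathbb E_\theta\,\mathrm{sign}(\chi(x)-\theta)=\chi(x)$, Jensen's inequality and Lemma 4.1 show that the largest absolute correlation of a feature with $f$ has expectation at least $c/16$. A $\pm1$-valued feature with absolute correlation $\alpha$, or its negation, has error $(1-\alpha)/2$. ∎

**Remark.** Theorem 4.1 of Karchmer and Malach, which bounds adc by a polynomial in the SQ dimension, also fails for the class of Corollary 3.4. Suppose $D$ of its members have pairwise correlations at most $1/D$ under some $\rho$. The initialization is deterministic, so by Lemma 4.1 each member has correlation at least $c/16$ with one of $2(4n+1)$ fixed functions. If $k$ of them share such a function, their sum has $L^2(\rho)$ norm between $kc/16$ and $\sqrt{2k}$, so $k\le512/c^2$. The SQ dimension is therefore $O(n/c^2)=O(r^6)$, while adc is exponential in $r$.

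## 5. Outline of Proof of Theorem 3.3

The complete proof is in Appendix A.

- **Step 1 (Section A.1).** Give each index $x\in[N]$ a small random set $S_x\subseteq[n]$. Most pairs of these sets are disjoint, and no half of $[n]$ contains many of them. Require $f_j(x)=-1$ whenever $S_x$ meets $S_j$, and leave all other labels free.
- **Step 2 (Sections A.2 and A.3).** The first gradient step finds a set $Z\supseteq S_j$ of elements that rarely occur in positive examples. If $Z$ is small, few targets remain possible. If $Z$ is large, few inputs remain undecided. The second step tests all the remaining targets or inputs.
- **Step 3 (Section A.4).** Choose the free labels at random. There are at least $N^2/2$ of them, whereas linear models of dimension $d$ produce only $2^{O(dN\log N)}$ sign matrices.

## 6. Conclusion

Distribution-free learnability by bSGD does not imply a small random feature representation, even for most targets under one fixed distribution. It does imply one when the blind runs visit few points, and a short direct argument proves this.

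**Practical implications.** In this model of training, the initialization matters. From an output near zero, adversarial rounding can stall the learner unless an initial gradient already correlates with the target. From a biased output, the learner can also extract information from the inputs themselves. Our construction does not determine whether standard networks achieve an exponential distribution-free separation.

## Impact Statement

This work corrects a theoretical statement about learning algorithms. We foresee no direct societal effects.

## Appendix A. Proof of Theorem 3.3

**Notation.** Put $\eta=4r^2/n+2\sqrt{r/N}$. The assumptions on $r$ and $n$ give $\eta\le1/2$. Once a target is fixed, we call a point *positive* or *negative* according to its label.

### A.1 The set system

**Lemma A.1.** *There are nonempty sets $S_1,\dots,S_N\subseteq[n]$ such that:*

1. *every $Z\subseteq[n]$ with $|Z|\le n/2$ contains $S_x$ for fewer than $n$ indices $x$;*
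2. *for every $j$, the set $D_j=\{x:S_x\cap S_j=\emptyset\}$ has size at least $(1-\eta)N$.*

*Proof.* Form each $S_x$ independently from $2r$ uniform draws from $[n]$, with replacement.

A fixed $Z$ with $|Z|\le n/2$ contains $S_x$ with probability at most $2^{-2r}$. By a union bound over $Z$ and over choices of $n$ distinct indices, the first property fails with probability at most $2^nN^n2^{-2rn}=2^{-(r-1)n}$.

Given $S_j$, the other sets meet it independently, each with probability at most $4r^2/n$. By Hoeffding's inequality, more than $4r^2N/n+\sqrt{rN}$ of them do so with probability at most $e^{-2r}$. The index $x=j$ adds $1\le\sqrt{rN}$ to the count. So the second property fails with probability at most $2^re^{-2r}$.

The two failure probabilities sum to less than one. ∎

Fix these sets. Until Section A.4, let $f_1,\dots,f_N$ be **any** sign functions with

$$f_j(x)=-1\qquad\text{for all }x\notin D_j. \tag{3}$$

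### A.2 Elimination lemma

Given $Z\subseteq[n]$, define *test sets* $B_1,\dots,B_{2n}\subseteq X$. The first $n$ do not depend on $Z$:

$$B_i=\{x:i\in S_x\}.$$

They cover $X$. The remaining ones list the following sets in a fixed order, padded with empty sets:

- if $|Z|\le n/2$, the sets $f_k^{-1}(-1)$ with $S_k\subseteq Z$;
- if $|Z|>n/2$, the singletons $\{x\}$ with $S_x\subseteq[n]\setminus Z$.

By Lemma A.1, either list has fewer than $n$ entries.

**Lemma A.2 (Elimination lemma).** *Fix a target $f_j$. Let $w\in\mathbb Z^{2n}$, and form the test sets from $Z=\{i\le n:w_i=0\}$. Suppose that $w_i=0$ whenever $B_i$ contains no positive point. Then every negative point lies in some $B_i$ with $w_i=0$.*

*Proof.* By (3), the set $B_i$ contains no positive point when $i\in S_j$. Hence $S_j\subseteq Z$.

If $|Z|\le n/2$, then $f_j^{-1}(-1)$ is itself a test set. It has no positive point, so its coordinate is zero.

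If $|Z|>n/2$, let $x$ be negative. Either $S_x$ contains some $i\in Z$, in which case $x\in B_i$ and $w_i=0$, or $\{x\}$ is a test set with no positive point. ∎

### A.3 Proof of (i) via two gradient steps

**The model.** Use stepsize $\gamma=1/c$ and initialize at $0$, so that every iterate lies in $\mathbb Z^{2n}$. Write a lattice point as $w=(u,u')$ with $u,u'\in\mathbb Z^n$, and form its test sets from $Z=\{i:u_i=0\}$.

Call coordinate $i$ *active* at $w$ in the following two cases:

- $i\le n$ and $w=0$;
- $i>n$, $u\ne0$ and $u'=0$.

At each lattice point, prescribe

$$h_w(x)=\begin{cases}-(1-c/4)&\text{if }x\in B_i\text{ for some }i\text{ with }w_i=0,\\ +(1-c/4)&\text{otherwise,}\end{cases}$$

$$\partial_ih_w(x)=\tfrac12\,\mathbf 1[i\text{ is active and }x\in B_i].$$

These data extend to a smooth model with values in $(-1,1)$. For each lattice point $z$ and input $x$, choose an affine function $A_{z,x}$ such that $\tanh\circ A_{z,x}$ has the prescribed value and gradient at $z$. Let $\beta$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)^{2n}$. Then

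$$h_w(x)=\tanh\Big(\sum_{z\in\mathbb Z^{2n}}\beta(w-z)\,A_{z,x}(w)\Big)$$

is such an extension.

**One step.** Fix a target $f_j$ and a distribution $\rho$. For $B\subseteq X$, let $\pi(B)$ be the $\rho$-mass of the positive points in $B$. Let $\hat\pi(B)$ be the corresponding fraction of the current batch.

An inactive coordinate has gradient zero, whose only valid rounding is zero, so it does not move. If $i$ is active, then $w_i=0$, so $h_w=-(1-c/4)$ on $B_i$. Coordinate $i$ of $G_w(x,y)$ is therefore

$$\mathbf 1[x\in B_i]\,\big(c/8-\mathbf 1[y=1]\big),$$

and no clipping occurs. Its batch average is $-\hat\pi(B_i)$ plus a number in $[0,c/8]$. Every valid update thus has two properties.

- **(P1)** If $B_i$ has no positive point, coordinate $i$ stays zero. Indeed, zero is the only multiple of $c$ within $3c/4$ of $[0,c/8]$.
- **(P2)** If an active coordinate $i$ stays zero, then $\hat\pi(B_i)\le7c/8<c$.

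**A good event.** Over all choices of $Z$, there are at most $n+2N$ distinct nonempty test sets. If $\pi(B)>2c$, the Chernoff bound and $b\ge c^{-2}$ give

$$\Pr[\hat\pi(B)\le c]\le e^{-bc/4}\le e^{-25n}.$$

So, except with probability $2(n+2N)e^{-25n}<10^{-3}$, both batches satisfy

$$\hat\pi(B)\le c\ \Longrightarrow\ \pi(B)\le2c\qquad\text{for every possible test set }B. \tag{4}$$

This event does not depend on the roundings. Assume it holds, and consider any valid run of two steps, ending at $w$.

**Negative points.** A coordinate $i>n$ can move only in the second step. If it does, $u$ is unchanged by that step, so its test set at that time is its final test set. By (P1), the final $w$ satisfies the hypothesis of Lemma A.2. Every negative point therefore receives a negative prediction.

**Positive points.** Suppose the first step leaves the parameters at $0$. By (P2) and (4), $\pi(B_i)\le2c$ for all $i\le n$. These sets cover $X$, so the total positive mass is at most $2cn$.

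Otherwise, each coordinate is active exactly once, with its final test set. By (P2) and (4), $\pi(B_i)\le2c$ whenever $w_i=0$. Every misclassified positive point lies in one of these at most $2n$ sets.

In both cases, the misclassified mass is at most $4cn=0.04$.

**The loss.** The squared loss is $c^2/32$ at a correctly classified point and is never more than $2$. Including the failure of (4), the left side of (1) is at most

$$c^2/32+2(0.04)+2\cdot10^{-3}<1/10.$$

This proves (i) for every choice of functions satisfying (3). ∎

### A.4 Proof of (ii) and (iii) via counting

Choose the labels $f_j(x)$, for $x\in D_j$, independently and uniformly from $\{\pm1\}$. Let $\rho_j$ be uniform on $D_j$. The bound in (ii) is negative for $d\ge N/2$, so consider $1\le d<N/2$.

Let $\mathcal P_d$ be the set of all matrices

$$P_{jx}=\mathrm{sign}\langle v_j,\phi(x)\rangle,$$

as $\phi:X\to\mathbb R^d$ and $v_1,\dots,v_N\in\mathbb R^d$ vary. Taking $t>0$ small shows that each is a strict sign pattern of the $N^2$ quadratic polynomials $\langle v_j,\phi(x)\rangle+t$. These have $k=2dN+1$ variables, and $8e\le k\le N^2$. Warren's theorem gives

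$$|\mathcal P_d|\le(8eN^2/k)^k\le N^{2k}\le2^{6rdN}.$$

For a fixed $P$, the average error

$$\frac1N\sum_j\frac1{|D_j|}\sum_{x\in D_j}\mathbf 1[P_{jx}\ne f_j(x)]$$

is a weighted sum of independent fair bits, with mean $1/2$. Since $|D_j|\ge N/2$, the squared weights sum to at most $2/N^2$. By Hoeffding's inequality, the average error falls below $\frac12-3\sqrt{dr/N}$ with probability at most $e^{-9rdN}$. Because

$$\sum_{d\ge1}2^{6rdN}e^{-9rdN}<1,$$

one choice of labels avoids this event for all $d$ and all $P\in\mathcal P_d$. That choice satisfies (ii).

Finally, $U(x)\ge(1-\eta)\rho_j(x)$ for every $x$ and $j$, by Lemma A.1. Hence

$$\frac1N\sum_j\mathrm{opt}(\phi;f_j,U)\ge(1-\eta)\Big(\frac12-3\sqrt{\frac{dr}N}\Big)\ge\frac12-\frac\eta2-3\sqrt{\frac{dr}N}\ge\frac12-\frac{2r^2}n-4\sqrt{\frac{dr}N}.$$

This is (iii), and the proof of Theorem 3.3 is complete. ∎
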